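# One Frame Is Enough: Redundant Actuators Identify Individual Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A world model learns the law of the next state given the current state and action, at a single frame duration $h$. Balestriero, LeCun and Varaku showed that factual laws can leave individual counterfactuals uncertain at order $h^2$, even when actions and disturbances enter as separate forces. We prove that redundant actuators remove this ambiguity. Consider $\dot s=G(s)a+B(s)$ in $\mathbb R^d$, where the actuator matrix $G$ and the law of the random field $B$ are both unknown. Suppose that the actuators can balance the disturbance and vary the local stiffness freely, and that $h$ times the Lipschitz constant is below $2\pi$. Then the transition kernel at that one duration determines $G$ and the joint law of $B(s)$ and its Jacobian. With more actuators, it determines the joint law of any prescribed number of derivatives. All counterfactual laws, at all horizons, are therefore identified exactly for a generic disturbance family with any finite number of hidden parameters and any bounded parameter law. For a known generic nonlinear actuator with $d+1$ inputs, the same holds within the class of analytic random fields. The proofs rest on an exact formula for the density of returning to the starting state.

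## 1 Introduction

A world model is trained to answer one question: from this state, under this action, what is the law of the next state? After a failure, an agent has a different question. It has seen one outcome and wants to know where another action would have led in the same event. The answer depends on how outcomes under different actions are coupled, and no factual record contains two of them.

Balestriero, LeCun and Varaku [1] asked how much of this coupling physics supplies. When the action and a hidden disturbance act as separate forces, reusing the observed residual predicts the counterfactual with error $O(h^2)$. They also built two smooth worlds with identical factual laws whose counterfactuals differ at that order. These worlds disagree on how the realized disturbance changes between nearby states. The same unknown lies behind two limitations they report: residual reuse is not chained over long horizons, and factual data do not certify its accuracy.

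Factual data can reveal this unknown. Consider a boat holding station in a hidden current. Unless the frame is long enough for a full orbit, the boat ends where it began only if its thrust exactly cancels the current. The concentration of outcomes around the starting point then depends on the total stiffness, which is the feedback gain of the controller plus the gradient of the current. If the value of the current determines its gradient, the transition density $f$ satisfies

$$
\boxed{\;f(s\mid s,a)=f_s(u)\,\det\frac{M}{e^{hM}-I}\;}
\tag{1}
$$

Here $u=-G(s)a$ is the current that the action cancels, $f_s$ is the density of the current at $s$, and $M$ is the total stiffness. The identity is exact at finite $h$. Changing the gain at fixed thrust leaves $f_s(u)$ unchanged, and so exposes the gradient of the current.

Real disturbances usually have more degrees of freedom than the state, so their value does not determine their gradient. Most of our work concerns this case. The full Taylor series of the transition density at the starting point turns out to encode the joint law of the derivatives of the disturbance.

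The paper makes three contributions.

- **First**, we prove that one factual kernel determines the unknown actuators and the local law of an arbitrary smooth disturbance, to an order set by the actuators (Theorem 3).
- **Second**, we deduce exact identification of all counterfactuals for generic disturbance families of any finite dimension (Theorem 4 and Proposition 6). The noise may be rotation invariant, and the outcome need not reveal it.
- **Third**, we show that one generic nonlinear input can replace all the redundant linear ones, and that it identifies infinite-dimensional analytic disturbances (Theorem 7).

## 2 Residual Reuse Leaves the Coupling Across States Open

### 2.1 A World Model Is One Transition Kernel

Fix $d\ge2$, a duration $h>0$ and a nonempty open action set $\mathcal A\subset\mathbb R^p$. Write $\Phi^t_F$ for the flow of a vector field $F$. Its *$k$-jet* $j^k_sF$ is the list of its partial derivatives of order at most $k$ at $s$. Vector norms are Euclidean and matrix norms are operator norms.

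**Definition (World).** A world is a smooth map $G:\mathbb R^d\to\mathbb R^{d\times p}$ together with a random smooth vector field $B$ on $\mathbb R^d$, such that:

- **(W1)** $B$ and each of its derivatives are bounded on each compact set by nonrandom constants;
- **(W2)** for some $L<2\pi/h$, almost surely, $Ga+B$ is $L$-Lipschitz for every $a\in\mathcal A$.

The potential outcomes are $Y(s,a)=\Phi^h_{Ga+B}(s)$. The *factual kernel* $P(\cdot\mid s,a)$ is the law of $Y(s,a)$.

This is the separate-channel model of [1] with control-affine actuation. The field $B$ includes any drift, is held fixed during a frame, and has a law that does not depend on $(s,a)$. We write $\mathcal B$ for the support of that law in $C^\infty(\mathbb R^d;\mathbb R^d)$. It is compact by (W1).

The kernel gives the law of each $Y(s,a)$ separately, whereas counterfactuals concern their joint law. Examples are the conditional law of $Y(s,a')$ given $Y(s,a)$, and the law of an alternative rollout given an observed one, with a fresh field at each frame.

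### 2.2 Full Actuation Does Not Resolve the Ambiguity

The hard pair of [1] survives when every coordinate is actuated. Take $d=3$, $G=I$ and $h<2\pi$. Let $J$ be the quarter turn of the plane, let $\varepsilon$ be uniform on the unit disk, and set

$$
B_\pm(s)=\bigl(0,\,(I\pm s_1J)\varepsilon\bigr).
$$

The outcomes are

$$
Y_\pm(s,a)=s+ha+\bigl(0,\;h\,[I\pm(s_1+ha_1/2)J]\,\varepsilon\bigr).
\tag{2}
$$

Both matrices $I\pm tJ$ are rotations multiplied by $\sqrt{1+t^2}$, so the two kernels agree. Yet changing $a_1$ turns the observed residual in opposite directions in the two worlds.

### 2.3 Earlier Identification Results Restrict the Mechanism

In unrestricted causal models, interventional laws almost never determine counterfactuals [3, 4]. Table 1 lists the structure that the closest results add.

| Source | Additional structure | Counterfactual conclusion |
|---|---|---|
| Residual reuse [1] | Separate channels | Error $O(h^2)$ |
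| Adaptive transport [2] | Planar gain and rotation, anisotropic noise | Relative gain and rotation identified |
| Bijective mechanisms [5, 6, 7] | Monotone, triangular or optimal-transport form | Exact |
| Covariate variation [5, 8] | Sufficient heterogeneity in an observed covariate | Exact |
| Theorem 4 | Redundant actuators, separation at some finite order | Exact |
| Corollary 5 | Redundant actuators, any smooth disturbance | Joint law within $O(h^{k+2})$ |
| Theorem 7 | Known generic actuator, analytic disturbances | Exact |

**Table 1.** Routes from unpaired data to counterfactuals.

**Ideas taken from elsewhere.** The absence of short periodic orbits is Yorke's theorem [9], and (1) is a computation of Kac–Rice type [10]. Reading structural derivatives from the Jacobian factor of a density is familiar in simultaneous-equation models [11]. Ensemble observability recovers a hidden law from the projections that a linear system produces [12]. Noise spectroscopy uses strong controls as filters on a random field [13]. To our knowledge, none of these works identifies a nonlinear random vector field from one transition kernel.

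## 3 Standing Still Reveals the Disturbance

### 3.1 Two Conditions on the Actuators

**Definition (Balance and order).** A world is *balanced* if, for every $s$ and every $B\in\mathcal B$, some $a\in\mathcal A$ satisfies $G(s)a+B(s)=0$. Its actuators have *order $K$* if the linear map $a\mapsto j^K_s(Ga)$ on $\mathbb R^p$ is onto for every $s$.

Order one means that force and stiffness can be set independently, in the spirit of muscle co-contraction [14]. The basic example is affine feedback,

$$
G(s)a=a_0+A_1s,\qquad a=(a_0,A_1),\quad a_0\in\mathbb R^d,\quad \|A_1\|<\eta .
$$

It is balanced and has order one for every $\eta>0$. The actuators in (2) only have order zero.

### 3.2 The Return Density Gives a Closed-Form Rule

**Lemma 1 (No short loops [9]).** *If $F$ is smooth and $L$-Lipschitz with $hL<2\pi$, then $\Phi^h_F(s)=s$ if and only if $F(s)=0$.* (Proof in Appendix A.)

Call a matrix $M$ *nonresonant* if none of its eigenvalues $\mu_j$ lies in $(2\pi i/h)\mathbb Z\setminus\{0\}$. For such $M$, define the Todd function

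$$
\operatorname{Td}(M)=\Bigl(\det\int_0^he^{tM}dt\Bigr)^{-1}=\prod_j\frac{\mu_j}{e^{h\mu_j}-1}.
$$

It is positive for real $M$. Let $\mathcal L(z)=\coth z-1/z$.

**Proposition 2 (Return density).** *Let the actuators have order one, and fix $s$. Suppose that $B(s)$ has a continuous density $f_s$, that $DB(s)=\Xi(s,B(s))$ with $\Xi$ continuous, and that the kernel has a density $f(y\mid s,a)$ continuous in $(y,a)$. For $a\in\mathcal A$, put $u=-G(s)a$ and $M=D(Ga)(s)+\Xi(s,u)$.*

*If $f_s(u)>0$, then $f(s\mid s,a)=f_s(u)\operatorname{Td}(M)$. For every action direction $n\in\ker G(s)$,*

$$
\partial_n\log f(s\mid s,a)=\operatorname{tr}\bigl(\Sigma\,D(Gn)(s)\bigr),
\qquad
\Sigma=-\tfrac h2\bigl[I+\mathcal L(hM/2)\bigr].
\tag{3}
$$

*These derivatives determine $\Sigma$. If $hL\le2$, the map $M\mapsto\Sigma$ on $\|M\|\le L$ has an inverse with Lipschitz constant at most $16/h^2$.* (Proof in Appendix A.)

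Thus, given $G$, the action score of a generative world model yields $\Xi$. Along a trajectory, the realized disturbance $u=B(s)$ obeys the closed system

$$
\dot s=G(s)a+u,\qquad \dot u=\Xi(s,u)\,\dot s .
$$

To answer a counterfactual query, find the initial $u$ that reproduces the observed outcome and integrate again under $a'$. The next results need no densities, no function $\Xi$ and no prior knowledge of $G$.

### 3.3 One Kernel Determines the Local Law of Every Disturbance

Set $K(1)=1$, and $K(k)=16d(k+1)^{d+1}+12$ for $k\ge2$.

**Theorem 3 (Single-frame identification).** *Let $(G,B)$ be a balanced world whose actuators have order $K(k)$. Let $(\tilde G,\tilde B)$ be any world with the same factual kernel. Then $\tilde G=G$, and for every $s$ the jets $j^k_s\tilde B$ and $j^k_sB$ have the same law.* (Proof in Appendices B and C.)

Neither disturbance needs to be generic or finite-dimensional. The competing world only has to satisfy (W1) and (W2).

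The proof starts from the fact that a returning trajectory stands still. Each Taylor coefficient of the transition density at $y=s$ therefore depends on finitely many derivatives at $s$, and it does so analytically even when the fields are merely smooth. The coefficients can then be continued to gains far outside $\mathcal A$. We choose gains that confine the relevant trajectories to a curve and make the density record a weighted integral of $B$ along it. A fixed number of actuators gives moments of every order, and hence the entire law of the jet.

### 3.4 Local Laws Determine All Counterfactuals

**Definition (Separation).** The disturbance is *separated at order $k-1$* if, on each bounded set of states, there is a constant $C$ with

$$
|j^k_s(B-B')|\le C\,|j^{k-1}_s(B-B')|\qquad\text{for all }B,B'\in\mathcal B .
$$

For a smooth family $B=b(\cdot,\varepsilon)$ with bounded $\varepsilon$, the separation condition of [1], taken locally uniformly in $s$, implies separation at order zero. It allows at most $d$ hidden parameters. Higher orders allow arbitrarily many.

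**Theorem 4 (Exact counterfactuals at every horizon).** *In Theorem 3, suppose also that $B$ is separated at order $k-1$. Then $\tilde B$ and $B$ have the same law as random fields. In particular, the two worlds give the same joint law to all potential outcomes and all rollouts.* (Proof in Appendix D.)

A perfect factual world model therefore determines the same counterfactual law as an oracle that knows the simulator. If the observed outcome determines the realized field, this law is a point mass and the counterfactual is recovered without error. Separation concerns only the supports of the $k$-jet laws, so by Theorem 3 the kernel also reveals whether it holds.

The disturbances in (2) are separated at order zero. Adding an arbitrarily small range of affine feedback therefore distinguishes them, and identifies each among all worlds.

Without separation, the remaining ambiguity is of high order.

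**Corollary 5 (Arbitrary smooth disturbances).** *In Theorem 3, for each $s$ the two worlds can be coupled so that, simultaneously for all $a\in\mathcal A$,*

$$
|Y(s,a)-\tilde Y(s,a)|\le C\,\sigma^{k+1}h^{k+2}.
$$

*Here $\sigma$ bounds the speed of the first trajectory. The constant $C$ depends only on $d$, $k$ and bounds on the derivatives of order $k+1$ of both fields within distance $\sigma h$ of $s$.* (Proof in Appendix D.)

The root-mean-square error of residual reuse is the standard deviation of $Y(s,a')-Y(s,a)$, which is $O(h^2)$ [1]. Given the derivative bounds, factual data determine it to within $O(h^{k+2})$. Affine feedback already gives $O(h^3)$.

Exactness does require a condition that links distant states. Suppose that speeds are bounded, and take two bump fields $X_1,X_2$ whose supports cannot both be visited in one frame. For $\varepsilon$ uniform on $[-1,1]$, the fields $\varepsilon X_1\pm\varepsilon X_2$ have different laws and the same kernel.

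Order and separation are both generic.

**Proposition 6 (Genericity).**

1. *Let $G_0$ be smooth and $p\ge d\binom{d+K}{d}+d$. For almost every matrix $\Pi$ of polynomials of degree at most $K$, the actuators $G_0+e^{-|s|^2}\Pi$ have order $K$.*
2. *Let $b_0$ be smooth on $\mathbb R^d\times\mathbb R^m$ and $d\binom{d+k-1}{d}>d+2m$. For almost every matrix $\Pi$ of polynomials of degree at most $k-1$, the field $b_0(s,\varepsilon)+e^{-|s|^2}\Pi(s)\varepsilon$ is separated at order $k-1$ under every compactly supported law of $\varepsilon$.*

(Proof in Appendix D.)

### 3.5 One Nonlinear Input Replaces Many Linear Ones

Now let the action be $(c,\theta)$, with $c$ in an open subset of $\mathbb R^d$ and $\theta\in(-1,1)$, and let

$$
\dot s=R(s)c+W(s,\theta)+B(s).
\tag{4}
$$

The field $W$ and the smooth invertible matrix $R$ are known. Conditions (W1), (W2) and balance are read with this actuator. Let $\mathcal W$ be the Fréchet space of smooth maps $\mathbb R^d\times[-1,1]\to\mathbb R^d$ that are bounded together with each of their derivatives.

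**Theorem 7 ($d+1$ inputs suffice).** *For every $W$ in a residual subset of $\mathcal W$, the following holds. Suppose that $B$ and $\tilde B$ define worlds (4) with the same kernel, and that the first is balanced. Then $j^k_sB$ and $j^k_s\tilde B$ have the same law for all $k$ and $s$. If $B$ is separated at some order, or if both fields are almost surely real-analytic, then $B$ and $\tilde B$ have the same law.* (Proof in Appendix E.)

The residual set does not depend on the disturbances.

## 4 Conclusion

The $h^2$ barrier of [1] is a worst case over actuators as well as disturbances. Once the actuators can balance the disturbance and reshape the dynamics around the balance point, a kernel at one frame rate contains the missing coupling.

**For world models, redundant actions are informative.** Actions that produce the same force at a state may look interchangeable. Their effect on the likelihood measures how the disturbance varies around that state.

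**For causal inference, the design of the treatment can identify a coupling.** Theorem 4 uses no rank preservation, transport principle or asymmetry of the noise.

**Limitations.** The state must be fully observed and fully actuated, which excludes inertial systems driven only through their velocities. The disturbance is locally bounded and frozen within a frame. For $k\ge2$, the number of linear inputs is very large and has not been optimized. Theorem 7 needs a known actuator, and its genericity is topological. Only Proposition 2 has a stability bound. The other results use analytic continuation and give no finite-sample guarantee.

**Open directions.** (i) Find the fewest control-affine inputs that identify an $m$-parameter disturbance. (ii) Replace equilibria by another family of trajectories, to cover underactuated systems. (iii) Determine the sample complexity of the rule (3).

## Appendix A. The Return Series

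**Proof of Lemma 1.** If the trajectory returns at time $h$, its velocity $v$ is $h$-periodic, has mean zero and satisfies $|\dot v|\le L|v|$. Wirtinger's inequality gives $\int_0^h|v|^2\le(hL/2\pi)^2\int_0^h|v|^2$, so $v=0$. The converse is immediate. ∎

Place the source at $0$. Let $R$ be a smooth $d\times d$ matrix field with $R(0)$ invertible, and let $V$ be a smooth field with $V(0)=0$. For a field $B$, put

$$
c_B=-R(0)^{-1}B(0),\quad \bar B=B+Rc_B,\quad \Gamma=D\bar B(0),\quad A=DV(0),\quad M=A+\Gamma .
$$

The endpoint map $c\mapsto\Phi^h_{V+Rc+B}(0)$ sends $c_B$ to $0$, with derivative $\bigl(\int_0^he^{tM}dt\bigr)R(0)$. For nonresonant $M$ it has a local inverse $c(y)$.

Given $\psi\in C_c^\infty(\mathbb R^d)$, define the *return series* $Q(\psi,V,B)$ as the Taylor series at $y=0$ of $\psi(c(y))\,|\det Dc(y)|$. Set $Q=0$ whenever $c_B\notin\operatorname{supp}\psi$, even if $M$ is resonant. The constant term of $Q$ is

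$$
\psi(c_B)\,|\det R(0)|^{-1}\operatorname{Td}(A+\Gamma).
\tag{A.1}
$$

The Taylor coefficients of the endpoint map solve a triangular system of linear variational equations. Each is therefore an entire function of a finite jet of $V+\bar B$. Series inversion divides only by $\det R(0)\det\int_0^he^{tM}dt$, and $\det Dc$ has the sign of $\det R(0)$. Hence each coefficient of $Q$ extends holomorphically to complex jets of $V$, wherever $M$ is nonresonant. The extension is given by the same formal computation.

**Lemma A.1.** *Let $\psi$ be supported inside a closed ball $\mathcal C$. Suppose that $V+Rc+B$ is $L$-Lipschitz for all $c\in\mathcal C$ and $B\in\mathcal B$, with $hL<2\pi$. Then the measure*

$$
\int\psi(c)\,\operatorname{Law}\bigl(\Phi^h_{V+Rc+B}(0)\bigr)\,dc
$$

*has a smooth density near $0$, whose Taylor series is $\mathbb E\,Q(\psi,V,B)$.*

*Proof.* Fix $B_0\in\mathcal B$. By Lemma 1, its endpoint map can vanish on $\mathcal C$ only at $c_{B_0}$. If $c_{B_0}\notin\operatorname{supp}\psi$, the image of $\operatorname{supp}\psi$ avoids a neighborhood of $0$, uniformly for $B$ near $B_0$.

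Otherwise $\|M\|\le L$, so $M$ is nonresonant. By the inverse function theorem with parameters, for $B$ near $B_0$ and $y$ near $0$ the only possible preimage of $y$ in $\operatorname{supp}\psi$ is $c(y)$. Each derivative of $c(y)$ is uniformly bounded there.

Finitely many such neighborhoods cover $\mathcal B$. Change variables from $c$ to $y$ for each $B$, and take expectations. ∎

To apply the lemma to $Ga$, choose a right inverse $H$ of $G(0)$ and let $\mathcal N=\ker G(0)$. Write

$$
a=Hc+n,\qquad n\in\mathcal N,\qquad R=GH,\qquad V=Gn .
\tag{A.2}
$$

Every $a_0=Hc_0+n_0\in\mathcal A$ has a ball $\mathcal C$ around $c_0$ such that $H\mathcal C+n\subset\mathcal A$ for all $n\in\mathcal N$ near $n_0$.

**Proof of Proposition 2.** Here $R(0)=I$ and $c_B=-B(0)$. Lemma A.1 and (A.1) give

$$
\int\psi(c)f(0\mid0,Hc+n)\,dc=\int\psi(c)f_0(-c)\operatorname{Td}(M)\,dc .
$$

Varying $\psi$ proves the density formula.

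Moving $a$ along $\mathcal N$ fixes $u$ and shifts $M$ by $D(Gn)(0)$, which ranges over all matrices. The derivative of $\log[z/(e^{hz}-1)]$ is $-\frac h2[1+\mathcal L(hz/2)]$. This proves (3) and shows that $\Sigma$ is determined.

The Taylor coefficients of $\mathcal L(z)-z/3$ have the same absolute values as those of $1/z-\cot z-z/3$, which are nonnegative. On matrices with $\|Z\|\le1$, the map $\mathcal L(Z)-Z/3$ therefore has Lipschitz constant at most $1/\sin^2 1-4/3<1/12$. Hence $\|\mathcal L(Z)-\mathcal L(Z')\|\ge\|Z-Z'\|/4$, which gives the last claim. ∎

## Appendix B. The Kernel Determines the Actuators

Let $L<2\pi/h$ be a Lipschitz constant for both worlds in Theorem 3.

**The null spaces agree.** The support of $P(\cdot\mid s,a)$ is the image of the compact set $\mathcal B$. By Lemma 1,

$$
s\in\operatorname{supp}P(\cdot\mid s,a)\iff -G(s)a\in\mathcal U_s:=\{B(s):B\in\mathcal B\},
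$$

and likewise in the second world.

Let $n\in\ker\tilde G(s)$. Choose $u\in\mathcal U_s$ maximizing $\langle u,G(s)n\rangle$, and by balance choose $a\in\mathcal A$ with $G(s)a=-u$. In the second world, the support condition is unchanged when $a$ is replaced by $a-tn$ for small $t>0$. Hence $u+tG(s)n\in\mathcal U_s$, which forces $G(s)n=0$.

Thus $\ker\tilde G(s)\subset\ker G(s)$. Since $G(s)$ has rank $d$, these spaces are equal. So $\tilde G=TG$ for the smooth invertible matrix field $T=\tilde GG^\top(GG^\top)^{-1}$.

**The remaining factor is the identity.** Work at $s=0$ and write $T=T(0)$. Choose $a_0$ balancing some field in $\mathcal B$, and $\psi\ge0$ supported in the associated ball with $\mathbb E\psi(c_B)>0$.

For $n\in\mathcal N$ we have $D(\tilde Gn)(0)=T\,D(Gn)(0)$, and $D(Gn)(0)$ ranges over all matrices. Apply Lemma A.1 in both worlds, with $\tilde R=\tilde GH$. For all $A$ near $A_0=D(Gn_0)(0)$, it gives

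$$
\varphi(A):=\mathbb E\bigl[\psi(c_B)\operatorname{Td}(A+\Gamma)\bigr]
=|\det T|^{-1}\,\mathbb E\bigl[\psi(c_{\tilde B})\operatorname{Td}(TA+\tilde\Gamma)\bigr].
\tag{B.1}
$$

Wherever $\psi\ne0$, the matrices inside $\operatorname{Td}$ have norm at most $L$.

Every real square matrix $T$ satisfies $TC=CT^\top$ for some invertible real symmetric $C$ [15]. Then $C$ and $TC$ are both symmetric. Adding a real symmetric matrix to a matrix of norm at most $L$ leaves the imaginary parts of the eigenvalues in $[-L,L]$, so the sum is nonresonant. Both sides of (B.1) are therefore analytic along the real line $A+tC$, and they agree on all of it.

Let $P_+$ be the positive spectral projector of $C$. As $t\to+\infty$, the eigenvalues of $tC+M$ lie within $O(1)$ of those of $tC$. By first-order perturbation, those with positive real part sum to $\operatorname{tr}(P_+(tC+M))+O(1/t)$. Hence, uniformly for bounded $M$,

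$$
\operatorname{Td}(tC+M)=|\det tC|\;e^{-h\operatorname{tr}(P_+(tC+M))}\,(1+o(1)).
$$

For small $\Delta$, compute the limit of $\varphi(A_0+\Delta+tC)/\varphi(A_0+tC)$ from each side of (B.1). This yields

$$
\operatorname{tr}(P_+\Delta)=\operatorname{tr}(\tilde P_+T\Delta),
$$

where $\tilde P_+$ is the positive spectral projector of $TC$. Replacing $C$ by $-C$ gives the same identity with $I-P_+$ and $I-\tilde P_+$. Adding the two gives $\operatorname{tr}\Delta=\operatorname{tr}(T\Delta)$ for all small $\Delta$, so $T=I$. The source was arbitrary, so $\tilde G=G$. ∎

## Appendix C. The Kernel Determines the Jets

Call a quantity *determined* if it has the same value in both worlds.

### C.1 Continuation to Large Gains

Fix any $a_0\in\mathcal A$ and any $\psi$ supported in its associated ball, and put $A_0=D(Gn_0)(0)$. Lemma A.1 gives

$$
\mathbb E\,Q(\psi,V,B)=\mathbb E\,Q(\psi,V,\tilde B)
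\tag{C.1}
$$

for $V=Gn$ with $n\in\mathcal N$ near $n_0$. Every contributing field has $\Gamma$ in the compact set

$$
\mathcal K=\{\Gamma\in\mathbb R^{d\times d}:\|A_0+\Gamma\|\le L\}.
$$

The complex matrices $A$ such that $A+\Gamma$ is nonresonant for all $\Gamma\in\mathcal K$ form an open set. Let $\Omega$ be its connected component containing $A_0$. The linear map $n\mapsto D(Gn)(0)$ is onto, so the preimage of $\Omega$ in $\mathcal N\otimes\mathbb C$ is connected. By the identity theorem, (C.1) holds on this whole preimage.

As in Appendix B, the line $A_0+tI$, $t\in\mathbb R$, lies in $\Omega$. Fix a real invertible $P$. Consider the matrices $A$ for which the Hermitian part of $P^{-1}AP$ exceeds $\max_{\mathcal K}\|P^{-1}\Gamma P\|\,I$. They form a convex set that meets this line, and for each of them all eigenvalues of $A+\Gamma$ have positive real part. Consequently,

$$
P\operatorname{diag}(z_1,\dots,z_d)P^{-1}\in\Omega\quad\text{whenever every }\operatorname{Re}z_j\text{ is large enough.}
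\tag{C.2}
$$

### C.2 First Derivatives

Fix $P$, and fix $z_j$ with large real parts. For integers $\ell\to\infty$, take

$$
A=P\operatorname{diag}\bigl(z_j+2\pi i\,j\ell/h\bigr)_{j\le d}\,P^{-1}.
$$

Put $\gamma_j=(P^{-1}\Gamma P)_{jj}$. The diagonal entries above are separated by order $\ell$. The eigenvalues of $A+\Gamma$ are therefore $z_j+2\pi ij\ell/h+\gamma_j+O(1/\ell)$, uniformly on $\mathcal K$.

Divide the constant term of (C.1) by $\prod_j(2\pi ij\ell/h)$ and pass to the limit. This determines

$$
\mathbb E\Bigl[\psi(c_B)\prod_j\frac1{e^{h(z_j+\gamma_j)}-1}\Bigr]
=\sum_{\alpha_1,\dots,\alpha_d\ge1}e^{-h\alpha\cdot z}\;\mathbb E\bigl[\psi(c_B)e^{-h\alpha\cdot\gamma}\bigr].
$$

Each coefficient is determined. By Stone–Weierstrass, so is the $\psi$-weighted law of the bounded vector $\gamma$.

Since $P$ is arbitrary, $\mathbb E[\psi(c_B)e^{\operatorname{tr}(Z\Gamma)}]$ is determined for every real $Z$ with distinct real eigenvalues. These matrices form an open set, and the expectation is entire in $Z$. So the $\psi$-weighted law of $\Gamma$ is determined. This step used only order one.

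### C.3 The Return Series Under Strong Repulsion

Vector fields act on formal series as derivations. Let $\lambda\to\infty$. Call a family of series *tame* if each coefficient is bounded by a power of $\lambda$. Call it *negligible* if each coefficient is $O(\lambda^{-j})$ for every $j$. Bounds are uniform in $B$ and in any auxiliary parameters.

**Lemma C.1.** *Let $F=V+\bar B$ be tame, possibly with complex coefficients, and suppose that $\|e^{-tM}\|\le e^{-\lambda t/2}$ for $t\ge0$. There is a unique formal series $S$ without constant term such that*

$$
FS=\operatorname{div}F-\operatorname{tr}M .
$$

*It is tame, and*

$$
|\det R(0)|\,e^{h\operatorname{tr}M}\,Q(\psi,V,B)=\psi(c_B)\det M\;e^{-S}+\text{negligible}.
$$

*Proof.* On homogeneous polynomials of positive degree, the linear part of $F$ has the bounded inverse $\phi\mapsto\int_0^\infty\phi\circ e^{-tM}dt$. Solving degree by degree gives existence, uniqueness and tameness of $S$.

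Let $x(t;y,u)$ solve $\dot x=-(F+Ru)(x)$ with $x(0)=y$, as a formal series in $(y,u)$. Then $c(y)=c_B+u(y)$, where $x(h;y,u(y))=0$.

Each coefficient $\zeta$ of $x$ solves $\dot\zeta=-M\zeta+\text{forcing}$, where the forcing is a tame polynomial in lower-order coefficients. If the monomial of $\zeta$ contains $y$, every forcing term has a factor whose monomial contains $y$. By Duhamel's formula and induction, all coefficients are tame on $[0,h]$, and those containing $y$ are tame multiples of $e^{-\lambda t/2}$. The latter are negligible at $t=h$.

The matrix $\partial_ux(h;0,0)=-M^{-1}(I-e^{-hM})R(0)$ has a tame inverse. Hence $u(y)$ is negligible, and

$$
\partial_ux(h;y,u(y))=-M^{-1}R(0)+\text{negligible}.
$$

Liouville's formula gives

$$
e^{h\operatorname{tr}M}\det\partial_yx(h;y,u)
=\exp\Bigl(-\int_0^h\bigl[\operatorname{div}(F+Ru)-\operatorname{tr}M\bigr](x(t;y,u))\,dt\Bigr).
$$

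Replacing $u=u(y)$ by $u=0$ changes the integral negligibly. At $u=0$ the integral equals $S(y)-S(x(h;y,0))$, whose second term is negligible. The result follows from $Dc=-(\partial_ux)^{-1}\partial_yx$. ∎

### C.4 Reading the Field Along a Curve

**Lemma C.2.** *Let $q\ge1$, and let the actuators have order $K\ge16q+12$. Take any smooth local coordinates $(r,w)\in\mathbb R\times\mathbb R^{d-1}$ centered at $0$. Let $b(r)=\sum_jb_jr^j$ be the Taylor series of the $r$-component of $\bar B$ on the axis $w=0$. Then, for all real $\kappa_0,\dots,\kappa_q$ and all integers $\ell\ge0$, the following quantity is determined:*

$$
\mathbb E\Bigl[\psi(c_B)\,e^{-h\operatorname{tr}\Gamma}\Bigl(\sum_{j\le q}\kappa_jb_j\Bigr)^{\ell}\Bigr].
$$

The required order $K$ does not depend on $\ell$.

*Proof.* The series $Q$ transforms as a density, by a nonrandom linear rule. We may therefore use (C.1) in the coordinates $(r,w)$. Let $\delta\to0$, and set

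$$
\lambda=\delta^{-(4q+3)},\qquad N=(\ell+1)(4q+2).
$$

Work in the algebra of series truncated after degree $N$, with the submultiplicative norm $\|\phi\|=\sum_\alpha|\phi_\alpha|\delta^{|\alpha|}$. Constants may depend on $N$ and $\kappa$.

Let $\operatorname{ev}$ evaluate a truncated series at $(r,w)=(\delta^2,0)$. Then $|\operatorname{ev}\phi|\le\|\phi\|$. Since truncation drops only monomials of degree above $N$,

$$
\Bigl|\operatorname{ev}\prod_i\phi_i-\prod_i\operatorname{ev}\phi_i\Bigr|\le\delta^{N+1}\prod_i\|\phi_i\|.
\tag{C.3}
$$

*Step 1: a filter.* Choose polynomials $\chi_0,\dots,\chi_q$ of degree at most $q$ with $\int_0^1\chi_j(\rho)\rho^i\,d\rho=\mathbf 1_{i=j}$ for $0\le i\le q$. Put

$$
\chi(r)=\sum_{j\le q}\kappa_j\,\delta^{-2j-2}\chi_j(r/\delta^2),
\qquad
\Lambda(r)=\int_0^r\chi(\rho)b(\rho)\,d\rho .
$$

The coefficient of $r^i$ in $\chi$ is $O(\delta^{-2q-2-2i})$. So all coefficients of $\chi$, and the norms $\|\chi\|$ and $\|\Lambda\|$, are $O(\delta^{-4q-2})=O(\lambda\delta)$.

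Because $N\ge2q+1$, each $b_j$ with $j\le q$ contributes exactly $\kappa_jb_j$ to $\operatorname{ev}\Lambda$. Each retained term with $j>q$ contributes $O(\delta^{2(j-q)})$. Hence

$$
\operatorname{ev}\Lambda=\sum_{j\le q}\kappa_jb_j+O(\delta^2).
\tag{C.4}
$$

*Step 2: an action.* For complex $|z|\le1$, define

$$
V^\circ=\lambda\,r\partial_r+\Bigl(\lambda^3+\frac{z\lambda^2}{d-1}\,r^2\chi(r)\Bigr)\,w\cdot\partial_w .
$$

Its degree is at most $q+3\le K$, and its coefficients are $O(\lambda^3)$. Using a fixed linear right inverse of the $K$-jet map, choose $n\in\mathcal N\otimes\mathbb C$ so that $V=Gn$ has the same $K$-jet as $V^\circ$.

The difference $V^{\mathrm{err}}=V-V^\circ$ is affine in $z$, has no terms of degree at most $K$, and has coefficients $O(\lambda^3)$. Its components, its divergence and its action as a derivation therefore all have norm $O(\lambda^3\delta^K)=O(\lambda^{-1})$.

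The linear part of $V$ is $A=\operatorname{diag}(\lambda,\lambda^3,\dots,\lambda^3)$. For small $\delta$, (C.2) shows that (C.1) holds for $V$, and Lemma C.1 applies.

*Step 3: the exponent.* Write $F=V^\circ+X$ with $X=\bar B+V^{\mathrm{err}}$. Since $\bar B(0)=0$, the derivation $X$ has norm $O(1)$.

The derivation $V^\circ$ preserves the degree in $w$. In $w$-degree zero it is $\lambda r\partial_r$, and in $w$-degree $j\ge1$ it is $j\lambda^3(I+o(1))$. Let $\pi_0$ set $w=0$. On series without constant term, a Neumann series gives

$$
F^{-1}=\lambda^{-1}(r\partial_r)^{-1}\pi_0+O(\lambda^{-2}).
\tag{C.5}
$$

The nonrandom polynomial $S^\circ=z\lambda\int_0^r\rho\,\chi(\rho)\,d\rho$ satisfies

$$
V^\circ S^\circ=z\lambda^2r^2\chi=\operatorname{div}V^\circ-\operatorname{tr}A .
$$

Subtract the equation for $S$, and write $X^r$ for the $r$-component of $X$. This gives

$$
F(S^\circ-S)=z\lambda\,r\chi\,X^r-(\operatorname{div}X-\operatorname{tr}\Gamma).
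$$

Now apply (C.5) to the right side.

- The last bracket contributes $O(\lambda^{-1})$.
- The first term has norm $O(\lambda^2\delta)$, so the remainder in (C.5) contributes $O(\delta)$.
- Under the main term of (C.5), the part $V^{\mathrm{err}}$ of $X$ contributes $O(\delta)$.
- The part $\bar B$ contributes $z(r\partial_r)^{-1}(r\chi b)=z\Lambda$.

Thus

$$
S^\circ-S=z\Lambda+O(\delta),
\tag{C.6}
$$

uniformly for $|z|\le1$, with a remainder holomorphic in $z$.

*Step 4: the moments.* Multiply (C.1) by the nonrandom series $|\det R(0)|\,e^{h\operatorname{tr}A}e^{S^\circ}/\det A$. The series $e^{S^\circ}$ is tame, and $\det M/\det A=1+O(\lambda^{-1})$. By Lemma C.1 and (C.6), each side takes the form

$$
\mathbb E\bigl[\psi(c_B)\,e^{-h\operatorname{tr}\Gamma}\,e^{z\Lambda}\,(1+\phi(z))\bigr]+\text{negligible},
$$

where $\phi$ is holomorphic and $\|\phi(z)\|=O(\delta)$ for $|z|\le1$. By Cauchy's estimate, its coefficients $\phi_j$ in $z$ are $O(\delta)$, and the coefficients of the negligible term remain negligible.

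The coefficient of $z^\ell$ in $e^{z\Lambda}(1+\phi)$ is

$$
\frac{\Lambda^\ell}{\ell!}+\sum_{j\le\ell}\frac{\Lambda^j}{j!}\,\phi_{\ell-j}.
$$

Apply $\operatorname{ev}$. The choice of $N$ makes the errors in (C.3) of size $O(\delta)$. By (C.4), the result is $(\sum_j\kappa_jb_j)^\ell/\ell!+O(\delta)$. Letting $\delta\to0$ proves the lemma. ∎

### C.5 Proof of Theorem 3

Let $k\ge2$. Put $D=d(k+1)^d$ and $q=(k+1)D$, so that $K(k)=16q+12$.

Take polynomial maps $\gamma,\eta:\mathbb R\to\mathbb R^d$ with $\gamma(0)=0$ and $\eta(0)\cdot\gamma'(0)\ne0$. Let $e_1(r),\dots,e_{d-1}(r)$ be a smooth local basis of $\eta(r)^\perp$. In the coordinates $x=\gamma(r)+\sum_iw_ie_i(r)$, we have

$$
b(r)=\frac{\eta(r)\cdot\bar B(\gamma(r))}{\eta(r)\cdot\gamma'(r)} .
$$

Multiplication by the nonrandom denominator acts linearly on $q$-jets. Lemma C.2 therefore determines

$$
\mathbb E\Bigl[\psi(c_B)\,e^{-h\operatorname{tr}\Gamma}\,\kappa\bigl(j^q_0(\eta\cdot\bar B\circ\gamma)\bigr)^\ell\Bigr]
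$$

for every linear functional $\kappa$ and every $\ell$. This expression is a polynomial in the coefficients of $\gamma$ and $\eta$. It is thus determined even when $\eta(0)\cdot\gamma'(0)=0$.

Use the Kronecker substitution

$$
\gamma_i(r)=r^{D+(k+1)^{i-1}},\qquad \eta_i(r)=r^{(i-1)(k+1)^d}.
$$

The coefficient of $x^\alpha$ in the $i$-th component of $\bar B$ then appears at the exponent

$$
|\alpha|D+\sum_j\alpha_j(k+1)^{j-1}+(i-1)(k+1)^d .
$$

For $|\alpha|\le k$, the last two terms sum to less than $D$ and determine $(\alpha,i)$. These exponents are therefore distinct and below $q$. For $|\alpha|>k$, the exponents exceed $q$. So every linear functional of $j^k_0\bar B$ is obtained.

The jet is bounded, so these moments determine its law weighted by $\psi(c_B)e^{-h\operatorname{tr}\Gamma}$. The positive factor $e^{-h\operatorname{tr}\Gamma}$ is a function of the jet and can be removed. For $k=1$, Section C.2 gives the same conclusion.

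Finally, vary $a_0$ and $\psi$. By a partition of unity, the laws of $(c_B,j^k_0\bar B)$ in the two worlds agree on the set $\{c_B\in G(0)\mathcal A\}$. By balance, this set has mass one in the first world, and hence in both. Since $B=\bar B-Rc_B$, the laws of the $k$-jets of the disturbances agree. ∎

## Appendix D. From Jets to Counterfactuals

**Proof of Theorem 4.** By Theorem 3, almost surely $j^k_s\tilde B\in\{j^k_sB:B\in\mathcal B\}$ for every rational $s$. Continuity and the compactness of $\mathcal B$ extend this to every $s$.

Fix such a realization $\tilde B$, and choose $B_0\in\mathcal B$ with the same $k$-jet at $0$. At each $s$, the $k$-jet of $\tilde B$ is that of some member of $\mathcal B$. Separation therefore gives, on bounded sets,

$$
|j^k_s(\tilde B-B_0)|\le C\,|j^{k-1}_s(\tilde B-B_0)|.
$$

Along a ray from $0$, the derivative of the $(k-1)$-jet is bounded by a multiple of the $k$-jet. Grönwall's inequality gives $\tilde B=B_0$.

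Thus $\tilde B\in\mathcal B$ almost surely. The same argument shows that $j^k_0$ is injective on the compact set $\mathcal B$, so it is a homeomorphism onto its image. Equality of the jet laws now gives equality of the field laws. Potential outcomes and rollouts are functions of $G$ and the fields. ∎

**Proof of Corollary 5.** Couple the fields so that their $k$-jets at $s$ coincide. Taylor's theorem gives $|(B-\tilde B)(x)|\le C|x-s|^{k+1}$. The two trajectories then satisfy

$$
|\dot x-\dot{\tilde x}|\le L|x-\tilde x|+C(\sigma t)^{k+1}.
$$

Apply Grönwall's inequality and use $e^{hL}\le e^{2\pi}$. ∎

**Proof of Proposition 6.** Both parts are Whitney-type dimension counts. Multiplication by $e^{-|s|^2}$ acts invertibly on jets at each point.

For part 1, let $\nu=d\binom{d+K}{d}$. At each $s$, the map $\Pi\mapsto j^K_sG$ is an affine isomorphism onto the $\nu\times p$ matrices, and it depends smoothly on $s$. The rank-deficient matrices form finitely many manifolds of codimension at least $p-\nu+1>d$. The union over $s$ of their preimages has measure zero.

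For part 2, let $\nu=d\binom{d+k-1}{d}$, and write $\iota_s(\varepsilon)$ for the $(k-1)$-jet of the perturbed field. Consider the equations $\iota_s(\varepsilon)=\iota_s(\varepsilon')$ with $\varepsilon\ne\varepsilon'$, and $D\iota_s(\varepsilon)e=0$ with $|e|=1$. Each imposes $\nu$ independent affine conditions on $\Pi$, and each has at most $d+2m<\nu$ other variables. So for almost every $\Pi$, every $\iota_s$ is an injective immersion.

By compactness, $|\varepsilon-\varepsilon'|\le C|\iota_s(\varepsilon)-\iota_s(\varepsilon')|$ for bounded $s,\varepsilon,\varepsilon'$. The $k$-jet is locally Lipschitz in $\varepsilon$, which gives separation. ∎

## Appendix E. Proof of Theorem 7

A smooth curve can be a uniqueness set for analytic functions, as in [16]. We first prove the generic version needed here.

**The residual set.** Fix a rational $s$ and an integer $N$, and put $\gamma_W(\theta)=j^N_sW(\cdot,\theta)$. Fix also a rational closed interval $I$, a complex polydisc $\Delta$ in jet space with rational real center and rational radius, and an integer $j\ge1$. Let $\Delta'$ be the closed concentric polydisc of half the radius.

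Let $\mathcal E$ consist of those $W$ with $\gamma_W(I)\subset\Delta'$ for which some holomorphic $\phi$ on $\Delta$ satisfies

$$
|\phi|\le1,\qquad \max_{\Delta'}|\phi|\ge1/j,\qquad \phi\circ\gamma_W=0\text{ on }I .
$$

This set is closed by Montel's theorem. We show that it has empty interior.

Any $C^\infty$-small change of $\gamma_W$ comes from a small change of $W$, namely a cutoff times a polynomial in the state. First replace $\gamma_W$ by a nearby polynomial curve $\gamma_0$. Then add $\sum_i t_i\beta_i(\theta)e_i$, chosen as follows.

- The $\beta_i$ are bumps with disjoint supports, each equal to one on a subinterval of $I$.
- The sequence $e_i$ visits each member of a countable dense set of real unit vectors infinitely often.
- The $t_i>0$ decrease fast enough that the sum converges, and is small, in $C^\infty$.

Suppose the resulting $W$ lies in $\mathcal E$, with witness $\phi$. Each function $\phi(\gamma_0(\theta)+t_ie_i)$ is analytic on $I$ and vanishes on a subinterval, so it vanishes on $I$. For fixed $\theta_0\in I$, the zeros of $\phi$ thus accumulate at $\gamma_0(\theta_0)$ along a dense set of real lines. This forces $\phi=0$, a contradiction.

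Remove the countably many sets $\mathcal E$ from $\mathcal W$. For each remaining $W$, a holomorphic function on a connected open set of jets that vanishes on an arc of $\gamma_W$ vanishes identically.

**Identification.** Move a rational source to $0$, and write

$$
Rc+W(\cdot,\theta)=Rc'+V_\theta,\qquad
c'=c+R(0)^{-1}W(0,\theta),\qquad
V_\theta=W(\cdot,\theta)-R\,R(0)^{-1}W(0,\theta).
$$

Fix an admissible action $(c_0,\theta_0)$, and take $\psi$ supported near its value of $c'$. Lemma A.1 gives (C.1) for $V=V_\theta$ with $\theta$ near $\theta_0$. Define $\Omega$ as in Section C.1, with $A_0=DV_{\theta_0}(0)$.

Each coefficient of the difference of the two sides of (C.1) is holomorphic in a finite jet of $W(\cdot,\theta)$, on the connected set where $DV(0)\in\Omega$. It therefore vanishes identically there. So (C.1) holds for every formal field $V$ with $V(0)=0$ and $DV(0)\in\Omega$.

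Sections C.2–C.5 now apply for every $k$. They give equality of the jet laws at rational sources, and continuity extends this to all sources.

If $B$ is separated at some order, the proof of Theorem 4 applies. If both fields are analytic, couple them so that their infinite jets at $0$ coincide. They then agree everywhere. ∎
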